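\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{bm,bbm,cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\X}{\bm{X}}
\newcommand{\W}{\bm{W}}
\newcommand{\QEDthm}{\hfill\ensuremath{\blacksquare}}
\allowdisplaybreaks

\begin{document}

\title{Network-Independent Limits of Adaptive Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what Adaptive Social Learning guarantees at a given step-size $\delta$ when the size and mixing time of the network are arbitrary. We assume finite KL divergences and a uniform separation of the informative likelihoods. The data may be dependent across agents, and only one agent need be informative. The centrality-weighted fraction of agents with steady-state error probability at least $e^{-r}$ is: $i)$ $O(\delta r)$ on reversible networks with sub-Gaussian log-likelihood ratios; $ii)$ $O(\delta r\log r)$ on reversible networks in general; $iii)$ $O(\delta r^2/a)$ on directed networks with self-weights at least $a$. For $\delta\le1/4$ and all large $r$, we construct networks that attain each bound, capped at one, up to a constant factor. The second construction uses log-likelihood ratios with an exponential lower tail. In these classes, with $a$ fixed, the worst-case average error is of order $\delta$, although the error on any fixed network is exponentially small in $1/\delta$.
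\end{abstract}

\section{Introduction}
Social learning lets agents with insufficient data of their own identify a hypothesis by exchanging beliefs with their neighbors. Bordignon, Matta and Sayed~\cite{BMS20} introduced the Adaptive Social Learning (ASL) strategy, in which a step-size $\delta$ discounts old evidence so that the agents can follow a changing hypothesis. They proved that the steady-state error probability vanishes as $\delta\to0$, provided that each wrong hypothesis can be ruled out by one agent somewhere in the network. They also obtained a Gaussian approximation. In both results the network is held fixed while $\delta\to0$. A designer, however, chooses $\delta$ to meet an adaptation time, and the network may need far more than $1/\delta$ steps to mix.

An informal example shows what can go wrong. Place many agents on a one-way ring, let each give equal weight to itself and to its predecessor, and let only one of them own a sensor. The sensor influences an agent $j$ hops away only faintly. This alone is harmless, since decisions depend only on the signs of the log-belief ratios. But the measurements reaching that agent have ages $2j\pm O(\sqrt j)$. For $j\approx1/\delta$, the agent thus relies on about $\delta^{-1/2}$ samples, although the nominal memory of the algorithm is $1/\delta$. One may ask whether other networks are worse, and whether any choice of $\delta$ works for all network sizes.

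Later analyses do not answer these questions. For a fixed network, independent agents, and moment generating functions that are finite everywhere, the error is $\exp\{-(\Phi+o(1))/\delta\}$, and $\Phi$ depends on the network only through its Perron eigenvector~\cite{BMS21,Hu}. With one informative agent, $\Phi$ does not depend on the network at all. A fixed step-size is considered in~\cite{SKS} for graphs with community structure. For non-adaptive learning, the finite-time bounds of~\cite{SRJ,NOU} involve the number of agents and the mixing rate, while~\cite{HW,Scala,Carp} quantify the asymptotic loss of a fixed network relative to a fusion center. To our knowledge, no error bound for ASL was known that holds under global identifiability and is independent of both size and mixing time.

This work makes three contributions. We prove such bounds for all agents outside a small set, when the network is reversible or has self-weights bounded from below (Theorem~\ref{th:upper}). We construct networks showing that the bounds are of the right order (Theorem~\ref{th:lower}). Finally, we find how small $\delta$ must be, in the worst case over doubly stochastic networks of a given size, for consistency and normality to hold at \emph{every} agent (Theorem~\ref{th:every}).

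The proofs draw on ideas from ergodic theory. Our first estimate is a quantitative form of the Chacon--Ornstein lemma~\cite{CO}. Our estimates for reversible chains are related to Stein's maximal theorem~\cite{Stein} and to the bound of Norris, Peres and Zhai on maximal transition probabilities~\cite[Prop.~1.5]{NPZ}; the latter grows logarithmically with the number of states, which we must avoid. One of our examples uses time delays in a reversible chain, an idea due to Ornstein~\cite{Orn} and developed by Tao~\cite{Tao}.

\section{ASL Strategy}
A strongly connected network of $N$ agents uses a primitive left-stochastic matrix $A=[a_{\ell k}]$ with Perron eigenvector $\pi$, normalized to sum to one. We write $P=A^\top$, so that $P(k,\ell)=a_{\ell k}$ is a Markov transition matrix with stationary law $\pi$. The network is \emph{reversible} if $\pi_kP(k,\ell)=\pi_\ell P(\ell,k)$ for all $k,\ell$. This includes all symmetric matrices, and the averaging rule on any undirected graph.

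There are $H$ hypotheses, and $\theta_0$ is the true one. At time $i$, agent $k$ observes $\bm\xi_{k,i}\sim L_k(\cdot|\theta_0)$. The observation vectors are i.i.d.\ over time, with arbitrary dependence across agents. From positive initial beliefs, ASL iterates
\begin{equation}
\bm\psi_{k,i}(\theta)\propto\bm\mu_{k,i-1}^{1-\delta}(\theta)L_k^\delta(\bm\xi_{k,i}|\theta),
\qquad
\bm\mu_{k,i}(\theta)\propto\prod_{\ell}\bm\psi_{\ell,i}^{a_{\ell k}}(\theta).
\end{equation}
Let $\bm x_{k,i}(\theta)=\log[L_k(\bm\xi_{k,i}|\theta_0)/L_k(\bm\xi_{k,i}|\theta)]$ and $z=1-\delta$.

\begin{assumption}[Finite KL divergences]\label{as:kl}
$\E[\bm x_{k,i}(\theta)]<\infty$ for all $k$ and $\theta\ne\theta_0$.\hfill$\square$
\end{assumption}

\begin{assumption}[Global identifiability with separation $b>0$]\label{as:sep}
For each $\theta\ne\theta_0$ there is a nonempty set $S_\theta$ of \emph{informative} agents such that $\E[e^{-\bm x_{k,i}(\theta)/2}]\le e^{-b}$ for $k\in S_\theta$, while $\bm x_{k,i}(\theta)=0$ almost surely for $k\notin S_\theta$.\hfill$\square$
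\end{assumption}

Every globally identifiable model satisfies Assumption~\ref{as:sep} for some $b$. If the likelihoods are drawn from a fixed finite list, as in the experiments of~\cite{BMS20}, then one value of $b$ serves for all networks. One of our bounds also uses a sub-Gaussian condition: for some $d,\sigma>0$,
\begin{equation}\label{eq:subg}
\E[e^{-t\bm x_{k,i}(\theta)}]\le e^{-dt+\sigma^2t^2/2}
\qquad\text{for all }t\ge0,\ \theta\ne\theta_0,\ k\in S_\theta.
\end{equation}
It holds for finite lists of shifted Laplace densities or of shifted Gaussian densities.

\subsection{Error Profile}
By~\cite[Thm.~1]{BMS20}, under Assumption~\ref{as:kl} the ratios $\log[\bm\mu_{k,i}(\theta_0)/\bm\mu_{k,i}(\theta)]$ converge in distribution, jointly in $\theta$, to the almost surely convergent series
\begin{equation}\label{eq:series}
\bm\lambda_k(\theta)=\delta\sum_{m\ge0}z^m\sum_\ell P^{m+1}(k,\ell)\,\bm x_{\ell,m+1}(\theta).
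\end{equation}
We define the steady-state error probability, its network average, and the \emph{error profile} by
\begin{equation}
p_k=\P\Big[\min_{\theta\ne\theta_0}\bm\lambda_k(\theta)\le0\Big],\qquad
\bar p=\sum_k\pi_kp_k,\qquad
F(r)=\pi\{k:p_k\ge e^{-r}\}.
\end{equation}
For doubly stochastic $A$, the profile is an ordinary fraction of the agents. Ties count as errors, but our lower bounds use only the event $\bm\lambda_k(\theta)<0$. The letters $c,C$ denote positive constants that may change between occurrences. They never depend on the network, on $\delta$, on $r$, or on the self-weight bound $a$ used below.

\subsection{Age of the Evidence}
For a nonzero function $f\ge0$ on the agents, put
\begin{equation}\label{eq:age}
v_m=z^mP^mf,\qquad u=\sum_{m\ge0}v_m,\qquad q_m=\frac{v_m}{u},\qquad
q^\star=\max_mq_m,\qquad Q=\sum_{m\ge0}q_m^2 .
\end{equation}
These are functions of the agent, and $u>0$ by strong connectivity. For a given $\theta$ we take $f=P\one_{S_\theta}$. Then $q_m(k)$ is the share that informative samples of age $m$ receive in \eqref{eq:series}. An agent is reliable when these shares are spread out.

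\begin{lemma}[Spread evidence]\label{le:spread}
Under Assumptions~\ref{as:kl} and~\ref{as:sep}, $\P[\bm\lambda_k(\theta)\le0]\le e^{-b/q^\star(k)}$. If \eqref{eq:subg} holds, this probability is also at most $e^{-d^2/(2\sigma^2Q(k))}$.
\end{lemma}
\begin{proof}
We have $\bm\lambda_k(\theta)=\delta u(k)\sum_mq_m(k)\bm y_m$, where the $\bm y_m$ are independent and $\bm y_m$ is a convex combination of the $\bm x_{\ell,m+1}(\theta)$ with $\ell\in S_\theta$. Convexity gives $\E e^{-\bm y_m/2}\le e^{-b}$, and then Jensen's inequality gives $\E e^{-t\bm y_m}\le e^{-2bt}$ for $0\le t\le1/2$. Apply Chernoff's bound to $\sum_mq_m(k)\bm y_m$ with parameter $1/(2q^\star(k))$, using Fatou's lemma for the infinite sum. By convexity the $\bm y_m$ also inherit \eqref{eq:subg}, and the parameter $d/(\sigma^2Q(k))$ gives the second claim.
\end{proof}

\section{Network-Independent Analysis}
\subsection{Uniform Consistency}
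\begin{theorem}[Upper bounds on the error profile]\label{th:upper}
Let Assumptions~\ref{as:kl} and~\ref{as:sep} hold, and let $0<\delta\le1/2$ and $r\ge2$. Then
\begin{equation}
\boxed{F(r)\le
\begin{cases}
C\,\delta r, & i)\ \text{if the network is reversible and \eqref{eq:subg} holds},\\
C\,\delta r\log r, & ii)\ \text{if the network is reversible},\\
C\,\delta r^2/a, & iii)\ \text{if $a_{kk}\ge a$ for all $k$, where $0<a\le1/2$}.
\end{cases}}
\end{equation}
Moreover, $\bar p\le3(H-1)\delta/b^2$ on reversible networks, and $\bar p\le C\delta/a$ in case $iii)$. The constant $C$ depends only on $H$ and $b$, and in case $i)$ on $d$ and $\sigma$.
\end{theorem}

The bounds do not depend on the number or the position of the informative agents. They rest on Lemma~\ref{le:main} in the Appendix, which shows that in these networks few agents can have their evidence concentrated on few ages.

\begin{proof}
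Let $r'=r+\log(H-1)$. If $p_k\ge e^{-r}$, then $\P[\bm\lambda_k(\theta)\le0]\ge e^{-r'}$ for some $\theta$. For this $\theta$, Lemma~\ref{le:spread} gives $q^\star(k)\ge b/r'$ and, under \eqref{eq:subg}, $Q(k)\ge d^2/(2\sigma^2r')$. Take a union bound over $\theta$. Case $i)$ follows from part 2) of Lemma~\ref{le:main} and Markov's inequality. Cases $ii)$ and $iii)$ follow from parts 3) and 4) with $n=\max\{2,\lceil r'/b\rceil\}$.

For the averages, note that $e^{-b/q^\star}\le4(q^\star)^2/(eb)^2\le4Q/(eb)^2$. In the reversible case, part 2) therefore gives $\bar p\le16e^{-2}(H-1)\delta/b^2$. In case $iii)$, use $\bar p=\int_0^\infty F(r)e^{-r}dr$ and the monotonicity of $F$.
\end{proof}

\subsection{Matching Lower Bounds}
For the lower bounds we take $H=2$ and a single informative agent $s$. Its log-likelihood ratio $\bm x$ is assumed to satisfy
\begin{equation}\label{eq:pair}
\E|\bm x|<\infty,\qquad\P[\bm x<0]>0.
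\end{equation}
Any two distinct likelihoods with the same support and finite KL divergence qualify. In one case we also require an exponential lower tail: for some $\kappa>0$,
\begin{equation}\label{eq:tail}
\P[\bm x<-y]\ge e^{-\kappa(1+y)}\qquad\text{for all }y\ge0.
\end{equation}
This holds, for instance, for two zero-mean Gaussians when the wrong hypothesis has the larger variance.

\begin{theorem}[Sharpness of the three bounds]\label{th:lower}
Fix a pair of likelihoods satisfying \eqref{eq:pair}. There are $c,r_0>0$, depending only on this pair, with the following property. For all $0<\delta\le1/4$, $r\ge r_0$ and $0<a\le1/2$, each of the bounds
\begin{equation}
\boxed{F(r)\ge
\begin{cases}
c\min\{1,\delta r\}, & i)\ \text{with $A$ symmetric},\\
c\min\{1,\delta r\log r\}, & ii)\ \text{with $A$ symmetric, provided that \eqref{eq:tail} holds},\\
c\min\{1,\delta r^2/a\}, & iii)\ \text{with $a_{kk}\ge a$ for all $k$}
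\end{cases}}
\end{equation}
holds for some doubly stochastic network in which one agent uses this pair and all others are uninformative.\QEDthm
\end{theorem}

The proof is given in Section~\ref{sec:worst}. The two theorems have the following consequences.

\begin{remark}[The average agent]
Since $\bar p\ge e^{-r_0}F(r_0)$, the worst-case average error is of order $\delta$ on reversible networks, and of order $\min\{1,\delta/a\}$ in case $iii)$. Taking $a=\delta$ shows that, with neither reversibility nor a bound on the self-weights, no uniform consistency is possible.\hfill$\square$
\end{remark}

\begin{remark}[The typical agent]
Fix $a$, and allow a fixed fraction $\varepsilon\in(0,c)$ of exceptional agents. As $\delta\to0$, the best error level that holds for the remaining agents on every network of the class is
\begin{equation}
i)\ \ e^{-\Theta(1/\delta)},\qquad
ii)\ \ e^{-\Theta(1/(\delta\log(1/\delta)))},\qquad
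iii)\ \ e^{-\Theta(1/\sqrt\delta)},
\end{equation}
for likelihoods that meet the corresponding conditions of both theorems. Hence the order $1/\delta$ of the exponent in~\cite{BMS21} survives on all reversible networks under \eqref{eq:subg}. Exponential tails cost exactly one logarithm, and directed links cost a square root, as the ring suggested.\hfill$\square$
\end{remark}

\section{Worst-Case Networks}\label{sec:worst}
We first record a converse to Lemma~\ref{le:spread} for a single informative agent.

\begin{lemma}[Concentrated evidence]\label{le:conc}
Under \eqref{eq:pair} there are $\eta,C>0$ such that $p_k\ge e^{-Cn}$ whenever some set $I$ of at most $n$ ages has $\sum_{m\notin I}q_m(k)\le\eta$. If \eqref{eq:tail} also holds, then $p_k\ge e^{-C/q^\star(k)}$.
\end{lemma}
\begin{proof}
Here $\bm\lambda_k$ is a positive multiple of $\sum_mq_m(k)\bm x_m$, with $\bm x_m$ i.i.d.\ copies of $\bm x$. Let $\mu=\E|\bm x|$. Choose $c_0>0$ with $\P[\bm x\le-c_0]>0$, and $\eta>0$ with $2\eta\mu<(1-\eta)c_0$. By Markov's inequality, the terms outside $I$ sum to at most $2\eta\mu$ with probability at least $1/2$. Independently, $\bm x_m\le-c_0$ for all $m\in I$ with probability at least $\P[\bm x\le-c_0]^n$. Together these events give $\bm\lambda_k<0$. For the second claim, require the sample of largest weight to be below $-2\mu/q^\star(k)$, and the other terms to sum to at most $2\mu$.
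\end{proof}

The three constructions share one form. Let $T$ be a power of two with $4\le T\le1/\delta$. Take a doubly stochastic matrix $K$ on a \emph{core} of agents containing $s$, add further agents up to a total of $N$, and set
\begin{equation}
P=\Big(1-\frac1T\Big)(K\oplus \mathrm{Id})+\frac{1}{TN}\one\one^\top .
\end{equation}
This matrix is positive and doubly stochastic, and it is symmetric if $K$ is. Put $\rho=z(1-1/T)$. Since $1-2/T\le\rho\le1-1/T$, we have $1/16\le\rho^T\le1/e$. For $k$ in the core and $m\ge1$, the share $q_{m-1}(k)$ is proportional to the weight
\begin{equation}\label{eq:dilute}
z^mP^m(k,s)=\rho^mK^m(k,s)+e_m,\qquad\text{where}\quad e_m\ge0,\quad\sum_me_m\le\frac1{N\delta}.
\end{equation}
We will choose $K$ and $N$ so that a fraction at least $c\delta T$ of the agents has, respectively,
\begin{equation}\label{eq:goal}
i)\ \ p_k\ge e^{-CT},\qquad
ii)\ \ p_k\ge e^{-CT/\log T},\qquad
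iii)\ \ p_k\ge e^{-C(1+\sqrt{aT})}.
\end{equation}
This proves Theorem~\ref{th:lower}. Indeed, let $T^\star$ be $c_1r$, $c_1r\log r$, or $c_1r^2/a$, and let $T$ be the largest power of two not exceeding $\min\{T^\star,1/\delta\}$. If $c_1$ is chosen small and then $r_0$ large, we have $T\ge4$, and each bound in \eqref{eq:goal} is at least $e^{-r}$. Below, $D$ is a large integer that depends only on $\eta$.

\subsection{A Self-Reliant Agent}\label{sec:self}
For case $i)$, let the core be $\{s\}$ and $N=\lceil D/(\delta T)\rceil$. The weights \eqref{eq:dilute} of agent $s$ sum to at least $T/16$. Those with $m>DT$ sum to at most $T(e^{-D}+1/D)$. For large $D$, Lemma~\ref{le:conc} applies with $n=DT$. Agent $s$ alone forms a fraction $1/N\ge\delta T/(D+1)$ of the network.

\subsection{A Hierarchy with Delays}
For case $ii)$, we arrange that one sample reaches an agent along many routes at the same moment. Write $T=2^n$. Define a symmetric stochastic matrix $\Gamma$ on $\{0,\dots,T-1\}$ by the following step: draw $\bm J\in\{0,\dots,n\}$ with $\P[\bm J\ge j]=2^{-j}$, and replace the $\bm J$ lowest binary digits by fair bits. Suppose that $g$ and $h$ agree above their $j$ lowest digits, where $1\le j\le n$, and that $1\le l\le2^j$. Considering the event that one of $l$ draws equals $j$ and the others are smaller gives
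\begin{equation}
\Gamma^l(g,h)\ge2^{-j}\cdot l\,2^{-j-1}(1-2^{-j})^{2^j}\ge l\,4^{-j}/8 .
\end{equation}
Suppose now that the $j$th lowest digit of $h$ is one. There are $2^{j-1}$ numbers $g$ that have a zero there and agree with $h$ in all higher digits. Their differences $h-g$ are distinct integers in $[1,2^j]$, so they sum to at least $4^j/8$. Different $j$ give disjoint sets of $g$. With $|h|$ denoting the number of ones in $h$, we obtain
\begin{equation}\label{eq:pile}
\sum_{g\le h}\Gamma^{h-g}(g,h)\ge|h|/64 .
\end{equation}

Add delay states $0',\dots,(T-1)'$. From $g'$, move to $g$ with probability $1/(T-g)$, and to $(g+1)'$ otherwise. On the unprimed states, move by $\Gamma$. Call this chain $K_0$. Started at $0'$, it enters the unprimed states at $g$, at time $g+1$, with probability $1/T$ for each $g$. Hence \eqref{eq:pile} gives $K_0^{h+1}(0',h)\ge|h|/(64T)$.

We next imitate $K_0$ by a symmetric matrix. Let $M=2T$. Replace $g'$ by a group of $n_{g'}=M^g$ agents, and each unprimed $h$ by a group of $n_h=M^T$ agents. Let $s$ be the only member of group $0'$. Whenever $K_0(i,j)>0$, join each agent of group $i$ to each agent of group $j$ with weight $(1-1/M)K_0(i,j)/n_j$ in both directions. Between unprimed groups this is consistent, because $\Gamma$ is symmetric.

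The weights of an agent along the transitions of $K_0$ sum to $1-1/M$. Each group $j\ne0'$ has exactly one primed predecessor $i$, and the weights leading back to it sum to at most $n_i/n_j\le1/M$. We can therefore add to the diagonal to obtain a symmetric stochastic matrix $K$. Under $K$, the group index is a Markov chain with matrix $\bar K\ge(1-1/M)K_0$. Agents in one group are interchangeable, and $(1-1/M)^T\ge1/2$. Thus, for $k$ in group $h$,
\begin{equation}
K^m(k,s)=K^m(s,k)=M^{-T}\bar K^m(0',h),\qquad
\bar K^{h+1}(0',h)\ge\frac{|h|}{128\,T}.
\end{equation}

Take $N=\lceil2M^T/\delta\rceil$, which is at least $2TM^T$ and so exceeds the size of the core. Since $\sum_h\sum_{m\ge1}\rho^m\bar K^m(0',h)\le T$, the inner sum exceeds $4$ for at most $T/4$ values of $h$. At least $T/2$ values have $|h|\ge n/2$. So at least $T/4$ values have both $|h|\ge n/2$ and inner sum at most $4$. For the agents of these groups, \eqref{eq:dilute} with $m=h+1$ gives
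\begin{equation}
q^\star(k)\ge\frac{(1/16)\,n/(256\,T)}{4+1/2}\ge\frac{c\log T}{T}.
\end{equation}
They form a fraction at least $TM^T/(4N)\ge\delta T/12$ of the network. The second claim of Lemma~\ref{le:conc} completes case $ii)$.

\subsection{A One-Way Ring}
For case $iii)$, let the core be $\mathbb Z/T\mathbb Z$ with $s=0$. Set $K(k,k)=\alpha=4a/3$ and $K(k,k-1)=1-\alpha\ge1/3$, and take $N=\lceil D/\delta\rceil$. All self-weights of $P$ are at least $a$.

Start the chain $K$ at $k\in\{1,\dots,T-1\}$, and let $\bm J_m$ be its number of moves in $m$ steps. It is at $s$ exactly when $\bm J_m\in k+T\mathbb Z$. The time of the first visit has mean at most $3T$. By Jensen's inequality, the weights \eqref{eq:dilute} therefore sum to at least $\rho^{3T}\ge16^{-3}$.

A full turn takes $T$ moves. Hence, from any starting point, the expected number of visits to $s$ in $T$ consecutive instants is at most $1/(1-\alpha)\le3$. In particular, $\sum_{m>DT}\rho^mK^m(k,s)\le5e^{-D}$. Put $\Delta=(D^3\alpha T)^{1/2}$ and
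\begin{equation}
I=\{m\ge1:\ |(1-\alpha)m-k-jT|\le\Delta\ \text{ for some integer }0\le j<D\}.
\end{equation}
Then $|I|\le D(6\Delta+1)\le C(1+\sqrt{aT})$. A visit at a time $m\le DT$ outside $I$ requires $|\bm J_m-(1-\alpha)m|>\Delta$. By Kolmogorov's inequality, such a deviation occurs by time $DT$ with probability at most $\alpha DT/\Delta^2=D^{-2}$. From its first occurrence up to time $DT$, the expected number of visits is at most $3D$, by the strong Markov property.

Including the terms $e_m$, the share outside $I$ is thus at most $16^3(5e^{-D}+4/D)$, which is below $\eta$ for large $D$. Lemma~\ref{le:conc} applies to all these $T-1\ge c\delta TN$ agents. This proves \eqref{eq:goal} and Theorem~\ref{th:lower}.\QEDthm

\section{Guarantees for Every Agent}
If no exceptional agents are allowed, the step-size must shrink with the network. The mixing time still plays no role. Let $\pi_{\min}=\min_k\pi_k$.

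\begin{theorem}[Step-size needed at every agent]\label{th:every}
Let Assumptions~\ref{as:kl} and~\ref{as:sep} hold.
\begin{enumerate}
\item Every agent has $p_k\le(H-1)e^{-b\pi_{\min}/\delta}$.
\item Suppose that the data are independent across agents. Suppose also that each $\bm x_{\ell,i}(\theta)$, $\ell\in S_\theta$, has variance $\sigma_\ell^2\in(0,\infty)$ and third absolute central moment at most $\gamma\sigma_\ell^3$. Then the Kolmogorov distance between $\bm\lambda_k(\theta)$ and the Gaussian with the same mean and variance is at most $C\gamma\sqrt\delta/\pi_{\min}$, with $C$ absolute.
\item Let $H=2$ and $A=\frac12\mathrm{Id}+\frac1{2N}\one\one^\top$. Let $s$ be the only informative agent, with $\bm x$ non-Gaussian and of finite positive variance. For each $\varepsilon>0$, the Kolmogorov distance from $\bm\lambda_s$ to the set of Gaussian laws is bounded away from zero over all $\delta,N$ with $\delta N^2\ge\varepsilon$.
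\end{enumerate}
\end{theorem}

The networks of Section~\ref{sec:self} have $p_s\ge e^{-C/(\delta N)}$, so the exponent in part 1) has the right order. In the worst case over doubly stochastic networks, consistency at every agent thus requires $\delta N\to0$. Under the conditions of part 2), the agent-dependent Gaussian approximation of~\cite{BMS20} requires $\delta N^2\to0$ for each log-belief ratio. Both conditions are also sufficient.

\begin{proof}
For $0<y<1$ let $G_y=\sum_jy^jP^j$. Stopping at the first visit to $\ell$ shows that $G_y(k,\ell)\le G_y(\ell,\ell)$. Averaging over $k$ with weights $\pi_k$ gives $G_y(\ell,\ell)\ge\pi_\ell/(1-y)$. The weights $w_{\ell,m}=z^mP^{m+1}(k,\ell)$ satisfy $w_{\ell,m+j}\ge w_{\ell,m}z^jP^j(\ell,\ell)$. Summing over $j\ge0$ and $\ell\in S_\theta$ gives $u(k)\ge v_m(k)\pi_{\min}/\delta$, and Lemma~\ref{le:spread} proves part 1).

By the Cauchy--Schwarz inequality,
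\begin{equation}
\sum_{j\ge0}w_{\ell,m+j}^2\ge w_{\ell,m}^2(1-z^2)\,G_{z^2}(\ell,\ell)^2\ge w_{\ell,m}^2\frac{\pi_{\min}^2}{2\delta}.
\end{equation}
So no summand of \eqref{eq:series} carries more than a share $2\delta/\pi_{\min}^2$ of the variance $V$. The Berry--Esseen theorem~\cite{Feller} bounds the distance by $CV^{-3/2}$ times the sum of the third absolute central moments. Applying it to partial sums and passing to the limit proves part 2).

In part 3), agent $s$ has $w_{s,0}\ge1/2$ and $\sum_mw_{s,m}^2\le1+2/(\delta N^2)$. The standardized $\bm\lambda_s$ therefore equals $\beta\tilde{\bm x}+\bm y$. Here $\tilde{\bm x}$ is the standardized $\bm x$, the coefficient $\beta\le1$ is bounded away from zero, and $\bm y$ is independent of $\tilde{\bm x}$, centered, and of variance at most one. If the distance tended to zero along a sequence, tightness would give a Gaussian subsequential limit $\beta_\infty\tilde{\bm x}+\bm y_\infty$ with independent summands and $\beta_\infty>0$. This contradicts Cram\'er's theorem that independent summands of a Gaussian are Gaussian or constant~\cite{Feller}.
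\end{proof}

\section{Conclusion}
For uniformly separated likelihoods, the consistency theorem of~\cite{BMS20} holds on average over the agents, uniformly over all reversible networks and over all networks with self-weights bounded from below. We found the order of the worst-case error profile in three classes of problems. The lower bounds concern the ASL strategy itself, and the example for the logarithmic loss uses a very large network. We have not determined the smallest network size at which that loss appears.

\begin{appendices}
\section{}
Write $\av g=\sum_k\pi_kg(k)$. In this appendix all constants are absolute.

\begin{lemma}[Properties of the age shares]\label{le:main}
Let $P$ be a finite irreducible stochastic matrix with stationary law $\pi$, let $f\ge0$ be nonzero, let $0<\delta<1$, and use the notation \eqref{eq:age}.
\begin{enumerate}
\item {\bf Recent evidence.} For every integer $n\ge1$, $\sum_{m<n}\av{q_m}\le n\delta$.
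\item {\bf Second moment.} If $P$ is reversible, then $\av Q\le4\delta$.
\item {\bf Largest share, reversible case.} If $P$ is reversible and $\delta\le1/2$, then $\pi\{q^\star\ge1/n\}\le C\delta n\log n$ for every integer $n\ge2$.
\item {\bf Largest share, directed case.} If $P(k,k)\ge a$ for all $k$, with $0<a\le1/2$ and $\delta\le1/2$, then $\pi\{q^\star\ge1/n\}\le C\delta n^2/a$ for every $n\ge1$.
\end{enumerate}
\end{lemma}

Let $\X_0,\X_1,\dots$ be the stationary chain with matrix $P$, and put $\W_j=z^ju(\X_j)/u(\X_0)$. Since $u=f+zPu$, this is a positive supermartingale with $\W_0=1$. By stationarity,
\begin{equation}\label{eq:logW}
\E\log\W_n=n\log z .
\end{equation}

\begin{proof}[Proof of part 1)]
We have $\sum_{m\ge n}q_m=z^n(P^nu)/u$, whose average is $\E\W_n$. By \eqref{eq:logW} and Jensen's inequality, $\E\W_n\ge z^n\ge1-n\delta$.
\end{proof}

\begin{proof}[Proof of part 2)]
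We write the sum as a sum over paths and apply the Dirichlet principle on the level sets of $u$, in the manner of capacitary inequalities~\cite{Mazya}. Give each finite path $(k_0,\dots,k_n)$, $n\ge0$, the weight
\[
\pi_{k_0}f(k_0)\,z^nP(k_0,k_1)\cdots P(k_{n-1},k_n)\,f(k_n).
\]
By reversibility, $\pi_kv_m(k)^2$ is the total weight of the paths of length $2m$ with midpoint $k$. Let $B_t=\{k:u(k)^2\le t\}$, and let $\nu(t)$ be the total weight of the paths that meet $B_t$. Since $u(k)^{-2}=\int_0^\infty\one_{B_t}(k)\,t^{-2}dt$,
\begin{equation}\label{eq:layer}
\av Q\le\int_0^\infty\nu(t)\,\frac{dt}{t^2}.
\end{equation}

Fix $t$, let $\bm\tau\ge0$ be the hitting time of $B_t$, and let $w(k)=\E[z^{\bm\tau}u(\X_{\bm\tau})\mid\X_0=k]$, with $w=0$ if $B_t$ is empty. Splitting each path at $\bm\tau$ gives $\nu(t)=\av{fw}$. Also, $w=u$ on $B_t$, and $w=zPw$ off $B_t$.

The form $\mathcal E(g,g')=\av{g\,(g'-zPg')}$ is symmetric and positive definite. If $g=u$ on $B_t$, then $\mathcal E(g-w,w)=0$. With $g=u$ this gives $\nu(t)=\mathcal E(u,w)=\mathcal E(w,w)$. For any other such $g$ it gives $\nu(t)\le\mathcal E(g,g)$. Choose $g=u\phi_t$ with $\phi_t=\min\{1,t/u^2\}$. Expanding, and using $u=f+zPu$ and reversibility, we get
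\begin{equation}\label{eq:ground}
\nu(t)\le\av{fu\phi_t^2}+\frac z2\,\E\Big[u(\X_0)u(\X_1)\big(\phi_t(\X_0)-\phi_t(\X_1)\big)^2\Big].
\end{equation}

Direct integration gives $\int_0^\infty\phi_t^2\,t^{-2}dt=2/u^2$. If $y=u(\ell)/u(k)\ge1$, it also gives
\begin{equation}
\int_0^\infty\big(\phi_t(k)-\phi_t(\ell)\big)^2\frac{dt}{t^2}
=\frac{2(y^2-1-2\log y)}{u(\ell)^2}
\le\frac{4(y-1)^2}{u(\ell)^2}
=\frac{4\,(u(k)-u(\ell))^2}{u(k)^2u(\ell)^2}.
\end{equation}
The inequality holds because $2(y-1)^2-y^2+1+2\log y$ vanishes at $y=1$ and has derivative $2(y-1)^2/y$. Insert these into \eqref{eq:layer} and \eqref{eq:ground}. By reversibility, $z\E[u(\X_0)/u(\X_1)]=z\E[u(\X_1)/u(\X_0)]=1-\av{q_0}$. Hence
\[
\av Q\le2\av{q_0}+2z\,\E\Big[\frac{u(\X_1)}{u(\X_0)}+\frac{u(\X_0)}{u(\X_1)}-2\Big]
=2\av{q_0}+4\big(\delta-\av{q_0}\big)\le4\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of part 3)]
Let $B=\{q^\star\ge1/n\}$, which we may assume nonempty. For $k\in B$, choose an age $m(k)$ with $q_{m(k)}(k)\ge1/n$. For integers $t\ge0$ define
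\[
\bm Z_t=\#\{0\le j<n:\ \X_j\in B,\ j+m(\X_j)=t\},\qquad
\bm R=\#\{t:\bm Z_t>0\}\le n .
\]
We bound $\E\bm R$ from both sides.

\emph{Lower bound.} For complex $w$ with $|w|=1$, let $\varphi(k)=w^{m(k)}$ on $B$ and $\varphi=0$ elsewhere. Then $\sum_t\bm Z_tw^t=\sum_{j<n}w^j\varphi(\X_j)$. By reversibility,
\[
\E\big[\overline{\varphi(\X_j)}\,\varphi(\X_{j+l})\big]=\sum_\beta c_\beta\beta^l,
\]
where $\beta\in[-1,1]$ runs over the eigenvalues of $P$, and the $c_\beta\ge0$ sum to $\pi(B)$. As $\beta$ is real, $|1-\beta w|\ge|\mathrm{Im}\,w|$. Summing the geometric series in $\beta w$ yields
\[
\E\Big|\sum_t\bm Z_tw^t\Big|^2\le n\,\pi(B)\Big(1+2\min\Big\{n,\frac2{|\mathrm{Im}\,w|}\Big\}\Big).
\]
Averaging over the unit circle and using Parseval's identity gives $\sum_t\E\bm Z_t^2\le C\pi(B)\,n\log n$. Since $\sum_t\E\bm Z_t=n\pi(B)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Rlow}
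\E\bm R\ge\frac{n\,\pi(B)}{C\log n}.
\end{equation}

\emph{Upper bound.} Let $\chi(y)=y-1-\log y\ge0$. From $\E\W_n\le1$ and \eqref{eq:logW} we get $\E\chi(\W_n)\le2n\delta$. The function $\chi(\min\{y,1\})$ is convex and nonincreasing, so it maps $\W_j$ to a submartingale. Also, $\chi(y)\ge cy$ for $y\ge2$. Using Doob's inequality for the first bound, we obtain
\begin{equation}\label{eq:W}
\P\Big[\min_{j\le n}\W_j<\tfrac12\Big]\le Cn\delta,\qquad
\E\big[\W_n\one_{\{\W_n>2\}}\big]\le Cn\delta .
\end{equation}

For each $t$, the process
\[
\W_j\,q_{t-j}(\X_j)=z^jv_{t-j}(\X_j)/u(\X_0),\qquad0\le j\le\min\{n,t\},
\]
is a martingale, because $v_m=zPv_{m-1}$. Let $\bm Y_t$ be its last value. If $\bm Z_t>0$ and $\min_{j\le n}\W_j\ge1/2$, this martingale reaches $1/(2n)$. By Doob's inequality, it does so with probability at most $4n\,\E(\bm Y_t-\frac1{4n})_+$. Using $\bm R\le n$ on the first event in \eqref{eq:W}, we get
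\begin{equation}\label{eq:Rup}
\E\bm R\le Cn^2\delta+4n\sum_{t\ge0}\E\Big(\bm Y_t-\frac1{4n}\Big)_+ .
\end{equation}
Since $\E\bm Y_t=\av{q_t}$, the terms with $t<n$ sum to at most $n\delta$, by part 1). For $t\ge n$ we have $\bm Y_t=\W_nq_{t-n}(\X_n)$. For $y\ge0$, $(y-\frac1{4n})_+\le\min\{y,ny^2\}$, and so
\[
\sum_{t\ge n}\Big(\bm Y_t-\frac1{4n}\Big)_+\le\W_n\one_{\{\W_n>2\}}+4n\,Q(\X_n).
\]
By \eqref{eq:W} and part 2), the right side has mean at most $Cn\delta$. Thus \eqref{eq:Rup} gives $\E\bm R\le Cn^2\delta$. Comparison with \eqref{eq:Rlow} proves the claim.
\end{proof}

\begin{proof}[Proof of part 4)]
Write $P=a\,\mathrm{Id}+(1-a)K$. The matrix $K$ is stochastic and irreducible, with stationary law $\pi$. Let $\zeta=(1-a)z/(1-az)$, so that $1-\zeta=\delta/(1-az)\le2\delta$. Let $\tilde q_j$ be the shares \eqref{eq:age} formed with $K,\zeta$ in place of $P,z$. For $|w|=1$,
\[
\sum_{m\ge0}v_mw^m=(\mathrm{Id}-zwP)^{-1}f=\sum_{j\ge0}\frac{((1-a)zw)^j}{(1-azw)^{j+1}}\,K^jf .
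\]
Divide by the value at $w=1$, and put $\varrho=(1-az)/|1-azw|$. For $w\ne1$ we have $\varrho<1$ and
\[
\Big|\sum_mq_mw^m\Big|\le\sum_j\tilde q_j\varrho^{j+1}=(1-\varrho)\sum_{l\ge1}\varrho^l\sum_{j<l}\tilde q_j .
\]
By part 1), applied to $K$ and $\zeta$, the $\pi$-average of the right side is at most $2\delta/(\varrho^{-1}-1)$. The identity $|1-azw|^2=(1-az)^2+az|1-w|^2$ gives $\varrho^{-1}-1\ge ca|1-w|^2$. Therefore
\begin{equation}\label{eq:four}
\Big\langle\Big|\sum_mq_mw^m\Big|\Big\rangle\le\frac{C\delta}{a\,|1-w|^2}.
\end{equation}
By Fourier inversion, $q^\star$ is at most the mean of $|\sum_mq_mw^m|$ over the unit circle. The arc of normalized length $1/(2n)$ centered at $w=1$ contributes at most $1/(2n)$. By \eqref{eq:four}, the contribution of the rest of the circle has $\pi$-average at most $C\delta n/a$. This contribution is at least $1/(2n)$ wherever $q^\star\ge1/n$, so Markov's inequality completes the proof.
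\end{proof}
\end{appendices}

\end{document}
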